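\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\em\bfseries #1}}

\title{Sharp Thresholds for Public-Private Learning\\ under General Distribution Shift}
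\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public data rarely has the same distribution as the private data it is meant to assist. For Gaussian mean estimation and linear regression, known lower bounds show that the two sources are never complementary when the shift simply moves the parameter. We determine what happens under every description of the shift that is preserved by post-processing, which includes bounds on any $f$-divergence, R\'enyi divergence, or likelihood ratio. Each such description has a sharp accuracy threshold, given by a one-dimensional problem. Below the threshold, $\Omega(d)$ private samples are necessary in dimension $d$, however much public data is available. Above it, $O(d)$ public samples and a number of private samples independent of $d$ suffice, even when the public data alone has unbounded error. For mean estimation we also reach the threshold in polynomial time and characterize the private sample complexity. Our main tool is an analogue of Kirszbraun's extension theorem for Gaussian experiments.
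\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} limits what the output of an algorithm reveals about any single record. Private records are often scarce, and estimating $d$ parameters usually takes a number of them that grows with $d$. A common response is to add \emph{public} data, which the algorithm may use without restriction. Such data is plentiful, but it seldom comes from the population of interest \citep{tkc}. The hope is that each source makes up for the weakness of the other, with the public data supplying volume and the private data correcting the shift.

For the most basic problems, the known lower bounds point the other way. Without shift, one cannot do much better than to use only the public data or to treat all of the data as private \citep{bcmnuw,ullah,lowy}. \citet{stu} asked whether shift creates an intermediate regime, where neither source suffices alone but the two succeed together. They showed that it does not for Gaussian mean estimation and linear regression, when the public distribution $Q$ is the private distribution $P$ with its parameter moved by at most $\tau$. To obtain error much smaller than $\tau$, one needs enough private data to ignore the public data altogether.

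That answer concerns one kind of shift. A public dataset might instead contain other populations, omit part of the private one, or come from a generative model that is close to $P$ in KL divergence. In these cases $Q$ need not be Gaussian. Is the lack of complementarity a property of the learning problem, or of the way the shift is modeled? And how close must $Q$ be to $P$ before the public data helps?

\subsection{Contributions.}

We answer these questions for a very general class of shifts. A \emph{shift model} is a set $\cS$ of pairs $(P,Q)$ that is closed under applying the same randomized map to both distributions. We assume nothing else about it. A bound on any divergence with a data-processing inequality is a shift model, and so are unions and intersections of such bounds. The learner knows $\cS$, and receives $n$ private samples from $P$ and $m$ public samples from an unknown $Q$ with $(P,Q)\in\cS$.

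\head{A Sharp Threshold for Mean Estimation.} Let $P=\cN(\mu,I_d)$, and suppose we want to estimate $\mu$ with $\ell_2$ error $\alpha$. Let $\alpha^*$ be the supremum of those $a$ for which $\cS$ allows the univariate pair $(\cN(a,1),\cN(0,1))$, up to an arbitrarily small change in the second distribution.

\begin{theorem}[Informal; mean estimation]\label{thm:inf-mean}
Fix any shift model $\cS$ and any $\alpha>0$. Hiding constants that depend only on $\cS$ and $\alpha$:
\begin{enumerate}
\item If $\alpha<\alpha^*$, then $n=\Omega(d/\eps)$ private samples are necessary, for every $m$, even under approximate DP.
\item If $\alpha>\alpha^*$, then $n=O(1/\eps)$ private samples and $m=O(d)$ public samples suffice, even under pure DP. With $m=\mathrm{poly}(d)$, there is a polynomial-time algorithm.
\end{enumerate}
\end{theorem}

So the hard instance of \citet{stu} is the \emph{only} obstruction. Once a model excludes a plain mean shift of size $\alpha$, with any slack, the dimension disappears from the private sample complexity. In their setting the public data reaches the threshold by itself, which leaves no room for complementarity. Table~\ref{tab} shows that this is far from true for the usual divergences. For example, suppose we know only that $\KL(P\|Q)\le1$. Then the public data alone cannot guarantee any finite error, and the private data alone needs $\Omega(d/\eps)$ samples for any constant error. Together they achieve error $1.42$ with $O(1/\eps)$ private samples, while error $1.41$ still requires $\Omega(d/\eps)$.

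\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Shift model & Threshold $\alpha^*$ & Public data alone has unbounded error if\\
\midrule
$\TV(P,Q)\le\tau$ & $2\Phi^{-1}\big(\frac{1+\tau}{2}\big)$ & $\tau\ge1/2$\\
$\KL(P\|Q)\le\tau$ & $\sqrt{2\tau}$ & $\tau\ge\log2$\\
$\chi^2(P\|Q)\le\tau$ & $\sqrt{\log(1+\tau)}$ & $\tau\ge1$\\
R\'enyi $D_\lambda(P\|Q)\le\tau$ & $\sqrt{2\tau/\lambda}$ & $\tau\ge\log2$\\
$P\le e^\tau Q$ & $0$ & $\tau\ge\log2$\\
\bottomrule
\end{tabular}
\caption{Thresholds for mean estimation. For the last column, take $Q$ to be an equal mixture of two distant Gaussians.}\label{tab}
\end{table}

\head{The Private Sample Complexity.} Our second result identifies the quantity that replaces the dimension. Let $k(a)$ be the logarithm of the largest $J$ such that a single public distribution is compatible with all of $\cN(ae_1,I_J),\dots,\cN(ae_J,I_J)$.

\begin{theorem}[Informal; effective dimension]\label{thm:inf-rate}
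For every shift model, with unlimited public data, large $d$, and $\alpha\le1$, the private sample complexity of mean estimation under pure DP is
\[
\Theta\left(\frac{k(\alpha)}{\alpha^2}+\frac{k(\alpha)}{\alpha\eps}\right),
\]
up to an additive constant in $k$ and a factor arbitrarily close to $1$ in $\alpha$. The same holds under approximate DP, up to a logarithmic factor and a constant factor in $\alpha$.
\end{theorem}

\head{A Sharp Threshold for Linear Regression.} Now let $P$ be the law of $(x,y)$, where $x\sim\cN(0,I_d)$ and $y=\ip{\beta}{x}+\nu$ with $\nu\sim\cN(0,1)$. The shift may affect the covariates and the labels jointly. Let $\alpha^*_\reg$ be the largest slope of a univariate regression for which $\cS$ allows the public data to have the same covariate distribution, but labels that are \emph{independent} of the covariate.

\begin{theorem}[Informal; linear regression]\label{thm:inf-reg}
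Fix any shift model. If $\alpha<\alpha_\reg^*$, then estimating $\beta$ with error $\alpha$ requires $n=\Omega(d/\eps)$, for every $m$. If $\alpha>\alpha_\reg^*$, then $n=O(1/\eps)$ and $m=O(d)$ suffice.
\end{theorem}

\head{Proof Techniques.} The main task is to show that few parameters are compatible with any one public distribution, without losing a constant factor in the accuracy. For this we prove an extension theorem (Theorem~\ref{thm:ext}): if some $Q$ is compatible with a set of Gaussian means, and we move the means closer together, then some $Q'$ is compatible with the new set, in every shift model at once. Regular simplices are therefore the extremal configurations, and a large simplex reduces to the one-dimensional problem that defines $\alpha^*$.

\subsection{Related Work}

The closest works are \citet{stu}, discussed above, and \citet{cckl}.

\head{Public-private learning.} Using public data to form a short list of candidates, and private data to select among them, is a standard strategy \citep{abm,bbcks}. Our contribution is to determine how short the list can be. \citet{bks} allow a Gaussian public distribution at bounded total variation distance from the private one, and use it to remove assumptions on the range of the parameters. Their private sample complexity still grows with $d$. \citet{liu} and \citet{block} give positive results for query release and learning under bounded likelihood ratios, and \citet{kcsm} study private transfer learning in high-dimensional asymptotics. Our lower bounds use the known fingerprinting \citep{buv,cwz} and packing \citep{asz} methods.

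\head{List-decodable and semi-verified learning.} The model $P\le e^\tau Q$ is the i.i.d.\ form of list-decodable estimation, and \citet{csv} proposed combining such data with a few trusted samples. \citet{cckl} proved that in this model the optimal list size for error $\alpha$ is $\exp(\Theta(\tau^2/\alpha^2))$, and deduced that a dimension-free number of trusted samples suffices. Thus the last row of Table~\ref{tab} is, apart from privacy and the linear bound on $m$, due to them. Their list-size bound uses isoperimetry and Sudakov minoration, which lose constant factors that do not matter when the threshold is zero. Our polynomial-time algorithm borrows their idea of filtering on Hermite moments and extracting a low-dimensional subspace. For estimation from selection-biased data alone, see \citet{dkp}.

\head{Gaussian comparison.} \citet{al} proved that the mutual information of a Gaussian channel decreases when its input is contracted. Theorem~\ref{thm:ext} is a statement of this kind for all divergences simultaneously. Its proof combines a dual form of the $f$-informativity of \citet{csiszar}, Gaussian interpolation \citep{kahane}, and the fact that partial maximization preserves supermodularity \citep{topkis}.

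\section{Technical Overview}\label{sec:overview}

This section gives the intuition. Complete proofs are in the appendices.

\head{Where the Threshold Comes From.} Even an exact description of $Q$ tells us only that $\mu$ lies in
\[
K_Q=\{\mu:(\cN(\mu,I_d),Q)\in\cS\}.
\]
If $\cS$ allows a mean shift of size $a$, then for $Q=\cN(0,I_d)$ this set contains a sphere of radius $a$, and fingerprinting applies. Conversely, suppose $K_Q$ contains the simplex $ae_1,\dots,ae_J$ for a large $J$. The part of $Q$ that overlaps these Gaussians cannot be biased along many orthogonal directions at once. Along a typical $e_j$, it is therefore no closer to $\cN(a,1)$ than $\cN(0,1)$ is. For $a>\alpha^*$ this is impossible, which bounds $J$ independently of $d$.

\head{From Simplices to Arbitrary Sets (Thms~\ref{thm:inf-mean} and~\ref{thm:inf-rate}).} By convex duality, a proof that no $Q$ is compatible with densities $p_1,\dots,p_J$ is an upper bound on $\int F(p_1,\dots,p_J)$, where $F$ is a trimmed mean. Trimmed means are homogeneous and supermodular, and these two properties make the integral monotone in the pairwise distances between the means. So $K_Q$ contains few points at pairwise distance $\sqrt2a$, the side length of the simplex. This directly gives a cover of radius $\sqrt2a$. A list version of Jung's theorem then removes the factor $\sqrt2$, which makes the threshold sharp.

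The dual solution is also a statistical test. It depends only on the order of the $J$ likelihoods, so the class of all such tests has complexity linear in $d$. This lets us replace $Q$ with $O(d)$ samples.

\head{Extending to Linear Regression (Thm~\ref{thm:inf-reg}).} The interpolation argument does not apply to regression. However, the dual value is still a continuous function of the pairwise distances, and it is monotone on regular simplices. By Ramsey's theorem, every large separated set contains either a nearly regular simplex or many points that are very far apart, and we can rule out both.

\section{Preliminaries}

An algorithm $M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(X)\in A]\le e^\eps\Pr[M(X')\in A]+\delta$ for all events $A$ and all inputs $X,X'$ that have the same public samples and differ in one private sample. We write $\eps$-DP when $\delta=0$. Throughout, $0<\eps\le1$ and $0<\gamma\le1/2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and
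\[
\kappa(a)=\frac1{\bar a^2}+\frac1{\bar a\eps},\qquad\text{where }\bar a=\min(a,1).
\]
A set is \emph{$r$-separated} if its pairwise distances are at least $r$.

\begin{definition}[Shift model]
A pair $(P',Q')$ is a \emph{post-processing} of $(P,Q)$ if one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. A \emph{shift model} is a nonempty class $\cS$ of pairs of distributions on Euclidean spaces that is closed under post-processing.
\end{definition}

In both problems we write $P_w$ for the private distribution with parameter $w\in\R^d$, and $p_w$ for its density. An algorithm is \emph{$\alpha$-accurate} if, whenever $(P_w,Q)\in\cS$, its output is within distance $\alpha$ of $w$ with probability at least $0.9$.

For $\rho>0$, define the \emph{overlap}
\begin{equation}\label{eq:overlap}
O_\rho(P,Q)=\int\min(\rho\,dP,dQ)=\inf_{0\le T\le1}\big\{\rho\,\E_P[1-T]+\E_Q[T]\big\}.
\end{equation}
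It is nondecreasing, concave, and $1$-Lipschitz in $\rho$, and is at most $\min(1,\rho)$.

\begin{fact}[\citealp{blackwell}]\label{fact:blackwell}
$(P',Q')$ is a post-processing of $(P,Q)$ if and only if $O_\rho(P',Q')\ge O_\rho(P,Q)$ for all $\rho>0$.
\end{fact}

\section{Public-Private Mean Estimation Under General Shift}

All bounds in our first theorem are expressed through the distance from a mean shift to the model,
\[
\Delta(a)=\inf\big\{\TV(Q,\cN(0,1)):(\cN(a,1),Q)\in\cS\big\},\qquad\alpha^*=\sup\{a\ge0:\Delta(a)=0\}.
\]
The map $x\mapsto tx+\sqrt{1-t^2}\,g$, with $g$ standard normal, shows that $\Delta$ is nondecreasing. If $\cS$ is a bound on a lower semicontinuous divergence, then $\Delta(a)=0$ exactly when $(\cN(a,1),\cN(0,1))\in\cS$. This gives the thresholds in Table~\ref{tab}.

\begin{theorem}[Mean estimation]\label{thm:mean}
Fix a shift model and $a>0$, and let $\Delta=\Delta(a)$.
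\begin{enumerate}
\item Suppose $m\Delta<1/10$, $d\ge4/\gamma$, and $\delta\le\eps/\sqrt d$. Then every $(1-\gamma)a$-accurate $(\eps,\delta)$-DP algorithm has $n=\Omega\big(\frac{\gamma^2d}{a^2}+\frac{\gamma d}{a\eps}\big)$.
\item If $\Delta>0$, there is a $(1+\gamma)a$-accurate $\eps$-DP algorithm with
\[
m=O\left(\frac{d(1+a^2)}{\Delta^4}\log^2\frac{2+a}{\Delta}\right),\qquad n=O\left(\frac{\kappa(a)}{\gamma^4}\log\frac{2+a}{\Delta}\right).
\]
\item If $\Delta>0$, there is a constant $C=C(a,\Delta,\gamma)$ and a $(1+\gamma)a$-accurate $\eps$-DP algorithm with $m\le(2d)^C$ and $n\le C/\eps$ that runs in time $(2d/\eps)^C$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:inf-mean} follows by taking $a$ strictly between $\alpha$ and $\alpha^*$. Part 1 also applies above the threshold, where it shows that a polynomial dependence of $m$ on $1/\Delta$ is unavoidable. The linear dependence on $d$ is unavoidable too, since every model allows $Q=P$. The key ingredient is the following comparison.

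\begin{theorem}[Extension theorem]\label{thm:ext}
Let $(\mu_j)$ in $\R^d$ and $(\mu_j')$ in $\R^{d'}$ satisfy $\|\mu_i'-\mu_j'\|\le\|\mu_i-\mu_j\|$ for all $i,j$. For every distribution $Q$ on $\R^d$ there is a distribution $Q'$ on $\R^{d'}$ such that, for each $j$, the pair $(\cN(\mu_j',I),Q')$ is a post-processing of $(\cN(\mu_j,I),Q)$.
\end{theorem}

The post-processing may depend on $j$. When $Q=\cN(z,I)$, the conclusion follows from Kirszbraun's theorem, which gives a point $z'$ with $\|z'-\mu_j'\|\le\|z-\mu_j\|$ for all $j$.

For the rates, define the \emph{effective dimension}
\[
k(a)=\log\sup\big\{J:\text{some $Q$ has $(\cN(ae_j,I_J),Q)\in\cS$ for all }j\le J\big\}.
\]

\begin{theorem}[Private sample complexity]\label{thm:rate}
Fix a shift model and $a>0$ with $k=k(a)<\infty$, and suppose the algorithm is given $Q$ itself.
\begin{enumerate}
\item There is a $(1+\gamma)a$-accurate $\eps$-DP algorithm with $n=O(\gamma^{-4}(1+k)\kappa(a))$.
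\item Suppose $k\ge C\log(2/\gamma)$ and $d\ge Ck/\gamma^2$, for an absolute constant $C$. Then every $(1-\gamma)a$-accurate $\eps$-DP algorithm has $n=\Omega(k\,\kappa(a))$.
\item Suppose $k\ge C$, $d\ge Ck$, $a\le1$, and $\delta\le\eps/\sqrt d$. Then every $\frac a2$-accurate $(\eps,\delta)$-DP algorithm has $n=\Omega\big(\frac k{a^2}+\frac{k}{a\eps\log(2+na^2)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[{\it\bfseries Proof Sketch}]
By Theorem~\ref{thm:ext}, no $K_Q$ contains more than $e^k$ points that are $\sqrt2a$-separated. This gives a list of size $e^{O_\gamma(1+k)}$, from which we select privately. By the same theorem, every set of $e^k$ points with diameter at most $\sqrt2a$ lies in some $K_Q$. We may therefore choose a packing, or a fine net of a sphere, as the hard instance.
\end{proof}

The effective dimension can grow at any polynomial rate faster than $1/a^2$, depending on the tail of the likelihood ratio.

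\begin{proposition}\label{prop:example}
Fix $p>2$, and let $\cS$ consist of the pairs with $P(A)\le e^sQ(A)+e^{-s^p}$ for all events $A$ and all $s\ge1$. Then $\alpha^*=0$, and $k(a)=\Theta_p(a^{-2p/(p-2)})$ as $a\to0$.
\end{proposition}

We prove Theorem~\ref{thm:ext} in Appendix~\ref{app:ext}, and the other results of this section in Appendix~\ref{app:mean}.

\section{Public-Private Linear Regression Under General Shift}

Let $P_a^{(1)}$ be the law of $(x,ax+\nu)$ for independent standard normals $x$ and $\nu$. Define
\[
\Delta_\reg(a)=\inf\big\{\TV(Q,\cN(0,1)\otimes R):(P_a^{(1)},Q)\in\cS,\ R\text{ a distribution on }\R\big\},
\]
and $\alpha_\reg^*=\sup\{a\ge0:\Delta_\reg(a)=0\}$. This function is also nondecreasing (Appendix~\ref{app:reg}), so the next theorem implies Theorem~\ref{thm:inf-reg}.

\begin{theorem}[Linear regression]\label{thm:reg}
Fix a shift model $\cS$ and $a>0$.
\begin{enumerate}
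\item Suppose $m\Delta_\reg(a)<1/10$, $d\ge4/\gamma$, and $\delta\le\eps/\sqrt d$. Then every $(1-\gamma)a$-accurate $(\eps,\delta)$-DP algorithm has $n=\Omega\big(\frac{\gamma^2d}{a^2}+\frac{\gamma d}{a\eps}\big)$.
\item If $\Delta_\reg(a)>0$, there is a constant $C=C(\cS,a,\gamma)$ and a $(1+\gamma)a$-accurate $\eps$-DP algorithm with $m\le Cd$ and $n\le C/\eps$.
\end{enumerate}
\end{theorem}

No bound on $\|\beta\|$ is assumed. The thresholds for the two problems can be very different. The minimum of $\KL(P_a^{(1)}\|\cN(0,1)\otimes R)$ over $R$ is the mutual information $\frac12\log(1+a^2)$. This remains true for $R$ on the compact line $[-\infty,\infty]$, so by lower semicontinuity the model $\KL(P\|Q)\le\tau$ has
\[
\alpha_\reg^*=\sqrt{e^{2\tau}-1},\qquad\text{whereas}\qquad\alpha^*=\sqrt{2\tau}.
\]

\section{Discussion and Limitations}

For both problems, and for every shift model, the private sample complexity at a fixed accuracy off the threshold is either at least linear in the dimension or independent of it. A one-dimensional calculation decides which. The threshold does not depend on $\eps$, and privacy affects only the price $\kappa(a)$ of each effective dimension.

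Several questions remain. We do not treat $\alpha=\alpha^*$. Theorem~\ref{thm:rate} assumes unlimited public data and leaves a logarithmic gap under approximate DP, and the exponent of $1/\Delta$ in Theorem~\ref{thm:mean} is not optimized. The constants in our efficient algorithm and in the regression bound are large, and the regression algorithm is not efficient. Finally, we rely on the private data being exactly Gaussian with known covariance and noise level, and we do not cover geometric notions of shift such as Wasserstein distance, which post-processing does not preserve.

\begin{thebibliography}{99}
\small
\bibitem[Acharya et~al.(2021)]{asz} J.~Acharya, Z.~Sun, and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. \emph{ALT}, 2021.
\bibitem[Aishwarya and Li(2024)]{al} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.
\bibitem[Alon et~al.(2019)]{abm} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
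\bibitem[Bassily et~al.(2020)]{bcmnuw} R.~Bassily, A.~Cheu, S.~Moran, A.~Nikolov, J.~Ullman, and Z.~S. Wu. Private query release assisted by public data. \emph{ICML}, 2020.
\bibitem[Ben-David et~al.(2023)]{bbcks} S.~Ben-David, A.~Bie, C.~Canonne, G.~Kamath, and V.~Singhal. Private distribution learning with public data: the view from sample compression. \emph{NeurIPS}, 2023.
\bibitem[Bie et~al.(2022)]{bks} A.~Bie, G.~Kamath, and V.~Singhal. Private estimation with public data. \emph{NeurIPS}, 2022.
\bibitem[Blackwell(1953)]{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[Block et~al.(2024)]{block} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and Z.~S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
\bibitem[Bun et~al.(2014)]{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
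\bibitem[Bun et~al.(2019)]{bksw} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis selection. \emph{NeurIPS}, 2019.
\bibitem[Cai et~al.(2023)]{cwz} T.~T. Cai, Y.~Wang, and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem[Charikar et~al.(2017)]{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[Chen et~al.(2025)]{cckl} Z.~Chen, S.~Compton, D.~Kane, and J.~Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.
\bibitem[Csisz\'ar(1972)]{csiszar} I.~Csisz\'ar. A class of measures of informativity of observation channels. \emph{Period. Math. Hungar.}, 2, 1972.
\bibitem[Diakonikolas et~al.(2026)]{dkp} I.~Diakonikolas, D.~Kane, and T.~Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.
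\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Kahane(1986)]{kahane} J.-P. Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens. \emph{Israel J. Math.}, 55, 1986.
\bibitem[Kova\v{c}evi\'c et~al.(2026)]{kcsm} F.~Kova\v{c}evi\'c, E.~Cyffers, S.~Sarao Mannelli, and M.~Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578, 2026.
\bibitem[Liu et~al.(2021)]{liu} T.~Liu, G.~Vietri, T.~Steinke, J.~Ullman, and Z.~S. Wu. Leveraging public data for practical private query release. \emph{ICML}, 2021.
\bibitem[Lowy et~al.(2024)]{lowy} A.~Lowy, Z.~Li, T.~Huang, and M.~Razaviyayn. Optimal differentially private model training with public data. \emph{ICML}, 2024.
\bibitem[McSherry and Talwar(2007)]{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
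\bibitem[Setlur et~al.(2025)]{stu} A.~Setlur, P.~Thaker, and J.~Ullman. Lower bounds for public-private learning under distribution shift. arXiv preprint, 2025.
\bibitem[Topkis(1978)]{topkis} D.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem[Tram\`er et~al.(2024)]{tkc} F.~Tram\`er, G.~Kamath, and N.~Carlini. Considerations for differentially private learning with large-scale public pretraining. \emph{ICML}, 2024.
\bibitem[Ullah et~al.(2024)]{ullah} E.~Ullah, M.~Menart, R.~Bassily, C.~Guzm\'an, and R.~Arora. Public-data assisted private stochastic optimization: power and limitations. \emph{NeurIPS}, 2024.
\bibitem[Warren(1968)]{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\end{thebibliography}

\appendix

\section{Proof of the Extension Theorem}\label{app:ext}

\textbf{Setup.} For a measure $Q$, we write $q$ for the Lebesgue density of its absolutely continuous part. For a random variable $Y\ge0$ and $\theta\in[0,1]$, define the trimmed mean
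\[
L_\theta(Y)=\sup_{s\ge0}\{\E\min(Y,s)-\theta s\}.
\]
If $Y$ is defined on a finite probability space, then
\begin{equation}\label{eq:trim}
L_\theta(Y)=\min\{\E[WY]:0\le W\le1,\ \E W\ge1-\theta\}.
\end{equation}
Indeed, $\min(Y,s)\le WY+(1-W)s$ gives one inequality. Equality holds when $W$ is the fractional indicator of the lowest $1-\theta$ of the mass and $s$ is the corresponding quantile.

A \emph{template} is a number $\theta\in[0,1]$ together with a finitely supported random pair $(\bj,\brho)$ in $[J]\times(0,\infty)$. It defines
\[
F(p_1,\dots,p_J)=L_\theta(\brho\,p_\bj),\qquad V(w_1,\dots,w_J)=\theta+\int F(p_{w_1}(z),\dots,p_{w_J}(z))\,dz.
\]
By~\eqref{eq:trim}, $F$ is concave, Lipschitz, and homogeneous of degree one on $[0,\infty)^J$. Taking $s=q(z)$ and integrating gives
\begin{equation}\label{eq:weak}
\E\,O_{\brho}(P_{w_\bj},Q)\le V(w_1,\dots,w_J)\quad\text{for every distribution }Q.
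\end{equation}
The next lemma is a converse to~\eqref{eq:weak}.

\begin{lemma}[Duality]\label{lem:dual}
For each $i$ in an index set, let $c_i\in\R$ and let $Y_i$ be a nonnegative random function on $\R^D$ with $\E\int Y_i<\infty$. Put $G_i(Q)=\E\int\min(Y_i,q)$. If no distribution $Q$ satisfies $G_i(Q)\ge c_i$ for all $i$, then there are $\theta\in[0,1]$ and an independent, finitely supported random index $\mathbf i$ with
\[
\theta+\int L_\theta(Y_{\mathbf i}(z))\,dz<\E c_{\mathbf i}.
\]
\end{lemma}
\begin{proof}
The measures of mass at most one form a convex set that is compact and metrizable in the vague topology. For integrable $y\ge0$, the quantity $\int\min(y,q)$ is the infimum of $\int(1-T)y+\int T\,dQ$ over continuous, compactly supported $T$ with values in $[0,1]$. So it is concave and upper semicontinuous in $Q$, and lies in $[0,1]$. By Fatou's lemma the same holds for $G_i$.

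Since $G_i$ is monotone, no measure of mass at most one satisfies all the constraints. By compactness, finitely many of them are already infeasible. The minimax theorem then gives $\mathbf i$ such that $G=\E G_{\mathbf i}$ has $\max_QG(Q)<\E c_{\mathbf i}$.

Let $v(t)=\sup\{G(q):q\ge0,\int q\le t\}$. This function is concave and nondecreasing with $0\le v(t)\le t$, so it has a supergradient $\theta\in[0,1]$ at $t=1$. Thus $G(q)-\theta\int q\le v(1)-\theta$ for all integrable $q\ge0$. Choose $q(z)$ optimally from a finite set of rationals containing $0$ when $z$ lies in a ball, and set it to $0$ elsewhere. As the set and the ball grow, monotone convergence gives $\int L_\theta(Y_{\mathbf i}(z))\,dz\le v(1)-\theta$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
For Gaussian means, if $\|\mu_i'-\mu_j'\|\le\|\mu_i-\mu_j\|$ for all $i,j$, then every template has $V(\mu_1',\dots,\mu_J')\ge V(\mu_1,\dots,\mu_J)$.
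\end{lemma}
\begin{proof}
We first show that $F$ is supermodular. Let $s$ and $s'$ attain the suprema defining $F(p)$ and $F(p')$, and assume by symmetry that $s\le s'$. Since $t\mapsto\min(t,s')-\min(t,s)$ is nondecreasing,
\[
\min(\rho p_j,s)+\min(\rho p_j',s')\le\min(\rho(p_j\wedge p_j'),s)+\min(\rho(p_j\vee p_j'),s').
\]
Averaging and subtracting $\theta(s+s')$ gives $F(p)+F(p')\le F(p\wedge p')+F(p\vee p')$.

Let $H(z)=F(e^{z_1},\dots,e^{z_J})$, and let $\Sigma,\Sigma'$ be the Gram matrices of the two configurations. Dividing all densities by that of $\cN(0,I)$ shows that
\[
V(\mu_1,\dots,\mu_J)=\theta+\E H(Z),\qquad Z\sim\cN(-\tfrac12\operatorname{diag}\Sigma,\ \Sigma).
\]
The function $H$ is supermodular and satisfies $H(z+t\mathbf1)=e^tH(z)$. Convolution with a narrow Gaussian preserves both properties. By dominated convergence, we may therefore assume that $H$ is smooth, with derivatives of at most exponential growth. Then $\partial_{ij}H\ge0$ for $i\ne j$. Also $\sum_j\partial_jH=H$, so $\sum_j\partial_{ij}H=\partial_iH$.

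Let $A=\Sigma'-\Sigma$, and define $Z_t$ like $Z$ but with $\Sigma+tA$ in place of $\Sigma$. Gaussian interpolation gives
\begin{align*}
\frac d{dt}\E H(Z_t)&=\frac12\sum_{i,j}A_{ij}\,\E\partial_{ij}H(Z_t)-\frac12\sum_iA_{ii}\,\E\partial_iH(Z_t)\\
&=-\frac14\sum_{i\ne j}(A_{ii}+A_{jj}-2A_{ij})\,\E\partial_{ij}H(Z_t).
\end{align*}
This is nonnegative, because $A_{ii}+A_{jj}-2A_{ij}=\|\mu_i'-\mu_j'\|^2-\|\mu_i-\mu_j\|^2\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
By Fact~\ref{fact:blackwell}, we need $Q'$ with $O_\rho(P_{\mu_j'},Q')\ge O_\rho(P_{\mu_j},Q)$ for all $(j,\rho)$. Suppose there is none. Lemma~\ref{lem:dual} with $Y_{(j,\rho)}=\rho p_{\mu_j'}$ gives a template on finitely many of the points such that
\[
V(\mu_1',\dots,\mu_J')<\E\,O_{\brho}(P_{\mu_\bj},Q)\le V(\mu_1,\dots,\mu_J),
\]
where the last step is~\eqref{eq:weak}. This contradicts Lemma~\ref{lem:comp}.
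\end{proof}

\section{Useful Lemmas for Both Problems}

Throughout this appendix, $P_w$ may be either the mean family or the regression family.

\begin{lemma}[Repair]\label{lem:repair}
Let $(P,Q)\in\cS$ and $\eta>0$. Suppose $Q'\ll P'$ and $O_\rho(P',Q')\ge O_\rho(P,Q)-\eta$ for all $\rho$. Then $(P',Q'')\in\cS$ for some $Q''$ with $\TV(Q',Q'')\le\eta$.
\end{lemma}
\begin{proof}
If $\TV(P',Q')\le\eta$, take $Q''=P'$. Otherwise let $r=dQ'/dP'$, and choose $\rho_-<1<\rho_+$ with $\E_{P'}(\rho_--r)_+=\E_{P'}(r-\rho_+)_+=\eta$. Let $dQ''/dP'$ be $r$ clipped to $[\rho_-,\rho_+]$. Then $O_\rho(P',Q'')$ equals $O_\rho(P',Q')+\eta$ for $\rho$ in this interval, and equals $\min(1,\rho)$ outside it. Now apply Fact~\ref{fact:blackwell}.
\end{proof}

\begin{lemma}[Elimination with public samples]\label{lem:elim}
Fix $c$, $\eta\in(0,1)$, and a template in which $\bj$ is uniform on $[J]$ and independent of $\brho$, and $\brho$ takes $N$ values. From $m=O(Jd\eta^{-2}\log(2JN/\eta))$ samples of $Q$ we can construct a set $\hat K\subseteq\R^d$ such that:
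\begin{enumerate}
\item $\hat K$ never contains a tuple with $V(w_1,\dots,w_J)\le c-\eta$;
\item with probability $0.99$, $\hat K$ contains every $w$ with $\E\,O_{\brho}(P_w,Q)\ge c-\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a tuple with $V\le c-\eta$. For each $z$, sort the $JN$ numbers $\rho p_{w_j}(z)$, breaking ties by index. Let $W_{j,\rho}(z)$ be the fractional indicator of the lowest $1-\theta$ of the mass. Define
\[
h_j(z)=\E_{\brho}[1-W_{j,\brho}(z)]\in[0,1],\qquad b_j=\E_{\brho}\Big[\brho\int W_{j,\brho}\,p_{w_j}\Big].
\]
By~\eqref{eq:trim}, $\frac1J\sum_j(b_j+h_j(z))=V$ for every $z$. Writing $\hat\E$ for the sample average, some $j$ therefore has $b_j+\hat\E h_j\le c-\eta$. We say the tuple \emph{rejects} each such $w_j$. Let $\hat K$ be the set of points that no tuple rejects. The first claim is immediate.

By~\eqref{eq:overlap}, $b_j+\E_Qh_j\ge\E\,O_{\brho}(P_{w_j},Q)$. So the second claim holds if $|\hat\E h_j-\E_Qh_j|<\eta/2$ for all tuples and all $j$. The values of $h_j$ on $m$ points are determined by the signs of at most $m(JN)^2$ quadratic polynomials in the $Jd$ coordinates of the tuple. The number of sign patterns of $s\ge v$ quadratics in $v$ variables is at most $(Cs/v)^v$ \citep{warren}. Symmetrization then bounds the expected uniform deviation by $O(\sqrt{Jd\log(mJN/d)/m})$, and Markov's inequality finishes the proof.
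\end{proof}

We only apply the second claim to a parameter with $\E\,O_{\brho}\ge c$, so a neighborhood of it survives. One may thus restrict to rational parameters, which avoids any issue of measurability.

\begin{lemma}[Covering]\label{lem:cover}
If $K\subseteq\R^d$ has no $\sqrt2a$-separated subset of size $J$, then $K$ is covered by $J^{1+\lceil2/\gamma^2\rceil}$ balls of radius $(1+\gamma)a$.
\end{lemma}
\begin{proof}
A maximal separated subset shows that every subset of $K$ is covered by fewer than $J$ balls of radius $\sqrt2a$ centered in that subset. Start with such a cover of $K$.

Consider a ball $B(c,R)$ with $(1+\gamma)a<R\le\sqrt2a$. Let $A$ be the set of $w\in K\cap B(c,R)$ with $\|w-c\|^2>R^2-\gamma a^2$. Cover $A$ by fewer than $J$ balls $B(z,\sqrt2a)$ with $z\in A$. Every $w\in A\cap B(z,\sqrt2a)$ has $\ip{w-c}{z-c}\ge R^2-\gamma a^2-a^2\ge\gamma a^2$, and hence
\[
\big\|w-c-\tfrac\gamma2(z-c)\big\|^2\le R^2-\gamma^2a^2+\tfrac{\gamma^2}4R^2\le R^2-\tfrac12\gamma^2a^2.
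\]
Adding one ball for the points outside $A$, we have covered $K\cap B(c,R)$ by at most $J$ balls of squared radius $R^2-\gamma^2a^2/2$. At most $\lceil2/\gamma^2\rceil$ rounds of this step are needed.
\end{proof}

The next lemma is private hypothesis selection \citep{bksw}, with a test that loses only a factor $1+\gamma$ in our two families.

\begin{lemma}[Selection]\label{lem:select}
Suppose a finite list $\Lambda$ contains a point within distance $b$ of the true parameter. With $n=O(\gamma^{-2}\kappa(b)\log(2|\Lambda|))$ samples and time $\mathrm{poly}(n,d,|\Lambda|)$, an $\eps$-DP algorithm finds a point within distance $(1+\gamma)b$ with probability $0.99$.
\end{lemma}
\begin{proof}
Run the exponential mechanism \citep{mt} with the score
\[
s(w)=\min_{w'\in\Lambda\setminus\{w\}}\#\{i:p_w(X_i)\ge p_{w'}(X_i)\},
\]
which has sensitivity one. Let $w\ne w'$ be at distances $D\le D'$ from the true parameter. For means, the true mean is on the side of the bisector containing $w$, at distance at least $(D'-D)/2$ from it. So a sample favors $w$ with probability at least $\Phi((D'-D)/2)$.

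For regression, let $e,e'$ be the two residuals. The variables $e'-e$ and $e'+e$ are centered and jointly Gaussian. Their covariance is $D'^2-D^2$, and their standard deviations are at most $D+D'$ and $2+D+D'$. A sample favors $w$ when they have the same sign, which has probability at least $\frac12+\frac1\pi\arcsin\frac{D'-D}{2+D+D'}$.

In both cases, the closest list point is favored over every other with probability at least $1/2$. It is favored over every point at distance more than $(1+\gamma)b$ with probability at least $1/2+\xi$, where $\xi=\Omega(\gamma\bar b)$. If $n\ge C\xi^{-2}\log(2|\Lambda|)$, Hoeffding's inequality gives a score gap of $n\xi/2$. The exponential mechanism then succeeds if $n\ge C\log(2|\Lambda|)/(\xi\eps)$.
\end{proof}

Finally, we need the score attack \citep{cwz} with a prior on the sphere.

\begin{lemma}[Fingerprinting]\label{lem:fp}
Let $d\ge4/\gamma$ and $\delta\le\eps/\sqrt d$. Suppose an $(\eps,\delta)$-DP algorithm without public data has error at most $(1-\gamma)a$ with probability at least $1/2$ whenever $\|w\|=a$. Then $n\ge\frac1{16}\max\{\gamma^2d/a^2,\ \gamma d/(a\eps)\}$.
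\end{lemma}
\begin{proof}
Draw $w$ uniformly from the sphere of radius $a$, and let $u$ be a unit vector in the direction of the output. On success, $\ip uw^2\ge\gamma a^2$. The vector field $A(u,w)=\ip uw(u-\ip uww/a^2)$ is tangent to the sphere, has norm at most $a$, and has spherical divergence $1-d\ip uw^2/a^2$.

Given $w$, the scores $S_i=\nabla_w\log p_w(X_i)$ are independent with mean zero and covariance $I_d$. Let $Z_i=\ip{A(u,w)}{S_i}$. Integrating by parts on the sphere,
\[
\sum_i\E Z_i=\frac d{a^2}\E\ip uw^2-1\ge\frac{\gamma d}4.
\]
By Cauchy--Schwarz the left side is at most $a\sqrt{nd}$, which gives the first bound.

Define $Z_i'$ like $Z_i$, but compute $u$ after replacing $X_i$ with a fresh sample. Then $\E Z_i'=0$ and $\E|Z_i'|\le a$, and both variables are bounded by $a\|S_i\|$. Conditioning on $w$ and all samples, and applying privacy to the positive and negative parts, gives
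\[
\E Z_i\le\E Z_i'+(e^\eps-1)\E|Z_i'|+2\delta a\,\E\|S_i\|\le4\eps a.
\]
Summing over $i$ gives the second bound.
\end{proof}

\section{Proofs for Mean Estimation}\label{app:mean}

\subsection{Lower bound (Theorem~\ref{thm:mean}, part 1)}\label{app:mean-lb}

Choose $Q_1$ with $(\cN(a,1),Q_1)\in\cS$ and $m\,\TV(Q_1,\cN(0,1))<1/10$. For a unit vector $u$, apply the map $x\mapsto xu+g$, where $g$ is a standard Gaussian on $u^\perp$. This gives a pair $(\cN(au,I_d),Q_u)\in\cS$ with $m\,\TV(Q_u,\cN(0,I_d))<1/10$.

Now run the algorithm with public samples that we generate from $\cN(0,I_d)$. The result uses no public data and succeeds with probability at least $0.8$ for every mean of norm $a$. Lemma~\ref{lem:fp} applies. \qed

\subsection{Upper bound (Theorem~\ref{thm:mean}, part 2)}\label{app:mean-ub}

Let $\eta=\Delta/5$, let $\ell=e^{aG-a^2/2}$ for $G\sim\cN(0,1)$, and let
\[
g(\rho)=O_\rho(\cN(a,1),\cN(0,1))=\E\min(\rho\ell,1).
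\]
This function increases continuously from $0$ to $1$. Let $\mathcal G$ be the set of $\rho$ for which $g(\rho)$ is a multiple of $\eta$ in $(0,1-3\eta]$. Then $|\mathcal G|\le1/\eta$. Each $\rho\in\mathcal G$ satisfies $3\eta\le1-g(\rho)\le\Pr[\rho\ell<1]\le e^{a^2}/\rho$, so $\rho\le e^{a^2}/\eta$.

\medskip\noindent\textbf{Reduction to one overlap.} We claim that every $(P,Q)\in\cS$ satisfies
\begin{equation}\label{eq:gap}
O_\rho(P,Q)\ge g(\rho)+3\eta\quad\text{for some }\rho\in\mathcal G.
\end{equation}
There must be some $\rho_0$ with $O_{\rho_0}(P,Q)>g(\rho_0)+4\eta$, since otherwise Lemma~\ref{lem:repair} gives $\Delta\le4\eta$. Increasing $\rho_0$ until $g$ reaches a multiple of $\eta$ proves the claim.

\medskip\noindent\textbf{The simplex.} Fix $\rho\in\mathcal G$. Take the template with $\brho=\rho$, uniform $\bj$, and
\[
\theta=\Pr[\rho\ell>1]+\eta<1,\qquad J=\big\lceil(2a^2+2\log(1/\eta))/\eta^2\big\rceil.
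\]
Then $V(ae_1,\dots,ae_J)=\theta+\E F(\ell_1,\dots,\ell_J)$, where the $\ell_j$ are independent copies of $\ell$. By Hoeffding's inequality, at least a $1-\theta$ fraction of the indices have $\rho\ell_j\le1$, except with probability $e^{-2J\eta^2}$. In that case~\eqref{eq:trim} gives $F\le\frac1J\sum_j\rho\ell_j\mathbf1\{\rho\ell_j\le1\}$. Otherwise we use $F\le\frac1J\sum_j\rho\ell_j$ and Cauchy--Schwarz, with $\E\ell^2=e^{a^2}$. Hence
\[
V(ae_1,\dots,ae_J)\le g(\rho)+\eta+\rho\,e^{a^2/2}e^{-J\eta^2}\le g(\rho)+2\eta.
\]
By Lemma~\ref{lem:comp}, the same bound holds for every $\sqrt2a$-separated $J$-tuple, in every dimension.

\medskip\noindent\textbf{The algorithm.} For each $\rho\in\mathcal G$, apply Lemma~\ref{lem:elim} with $c=g(\rho)+3\eta$, using the same public samples each time. None of the resulting sets has a $\sqrt2a$-separated subset of size $J$. By~\eqref{eq:gap}, one of them contains $\mu$ with probability $0.99$. Cover all of them using Lemma~\ref{lem:cover} with $\gamma/3$, which gives $\eta^{-1}J^{O(1/\gamma^2)}$ centers. Select a center using Lemma~\ref{lem:select} with $\gamma/3$. Only this last step uses private data. The error is at most $(1+\gamma/3)^2a\le(1+\gamma)a$, and substituting $J$ and $\eta$ gives the stated sample sizes. \qed

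\medskip
By~\eqref{eq:weak}, each $\rho$ can satisfy~\eqref{eq:gap} for fewer than $J$ vertices of a simplex with a common $Q$. So the argument also shows
\begin{equation}\label{eq:k-delta}
k(a)\le\log(J/\eta)=O\Big(\log\frac{2+a}{\Delta(a)}\Big).
\end{equation}

\subsection{Polynomial time (Theorem~\ref{thm:mean}, part 3)}

Constants in this proof depend only on $a$ and $\Delta$. By Lemma~\ref{lem:select}, it suffices to compute from public data a list of constant size containing a point within distance $a$ of $\mu$.

Let $\rho\le\bar\rho:=e^{a^2}/\eta$ satisfy~\eqref{eq:gap} for the true pair, and let $Q_0=\min(\rho P_\mu,Q)$. This measure has mass at least $g(\rho)+3\eta$. For the analysis only, mark each public sample $X_i$ as \emph{good} with probability $\frac{dQ_0}{dQ}(X_i)$.

\medskip\noindent\textbf{An initial list.} We use the following result of \citet{csv}. Suppose at least an $\eta$ fraction of $\mathrm{poly}(d/\eta)$ points are i.i.d.\ from a distribution with covariance at most $\sigma^2I$. Then a polynomial-time algorithm outputs $O(1/\eta)$ vectors, one of which is with high probability within $O(\sigma\sqrt{\log(2/\eta)/\eta})$ of its mean.

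The good samples come from a distribution whose second moment matrix about $\mu$ is at most $(\bar\rho/\eta)I$. So we obtain a list of constant size with a point within a constant distance $R$ of $\mu$.

\medskip\noindent\textbf{Moment matching.} Let $h_t$ be the orthonormal Hermite polynomials. There are $T$ and $\zeta>0$, depending only on $\eta$, such that every measure $\pi$ on $\R$ of mass at most one satisfies
\begin{equation}\label{eq:moments}
\Big|\int h_t\,d\pi\Big|\le2\zeta\ \text{ for }1\le t\le T\quad\Longrightarrow\quad\pi((s,\infty))\le\bar\Phi(s)+\eta\ \text{ for all }s.
\end{equation}
Otherwise there would be counterexamples with $T\to\infty$ and $\zeta\to0$, each of mass at least $\eta$. After normalization their moments would converge to those of $\cN(0,1)$. Their distribution functions would then converge uniformly to $\Phi$, a contradiction.

\medskip\noindent\textbf{One round.} Draw $m'$ fresh public samples and do the following for each list point, translated to the origin. Let $H(x)$ be the vector of all orthonormal Hermite polynomials on $\R^d$ of degree at most $T$. Let $B=\bar\rho e^{R^2/2}3^T+1$ and $\lambda=\eta/(8B)$. Solve the concave quadratic program
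\[
\max_{f\in[0,1]^{m'}}\ \frac1{m'}\sum_if_i-\lambda\|v\|^2,\qquad\text{where }v=\frac1{m'}\sum_if_iH(X_i).
\]
Comparing with $f=0$ shows that $\|v\|^2\le1/\lambda$. The degree-$t$ block of $v$ defines a symmetric tensor $A_t$ of the same norm, such that $\frac1{m'}\sum_if_ih_t(\ip u{X_i})=\ip{A_t}{u^{\otimes t}}$ for all unit $u$.

Flatten each $A_t$, $1\le t\le T$, to a $d\times d^{t-1}$ matrix. Let $U$ be the span of all their left singular vectors with singular value at least $\zeta$, so that $\dim U\le1/(\lambda\zeta^2)$. Put $\omega=\zeta\sqrt\lambda$. Add to the list the points $\frac{a\omega}2e$, for $e$ in an $\frac\omega2$-net of the unit sphere of $U$. The list grows by a constant factor.

\medskip\noindent\textbf{Progress.} Consider the list point closest to $\mu$, and suppose $a<\|\mu\|\le R$. By Cauchy--Schwarz and Gaussian hypercontractivity, every vector $v'$ satisfies
\[
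\int\ip{v'}H^2\,dQ_0\le\bar\rho\,e^{R^2/2}\big(\E_{\cN(0,I)}\ip{v'}H^4\big)^{1/2}\le(B-1)\|v'\|^2.
\]
In the same way, the entries of $H$ have bounded fourth moments under $Q_0$. For $m'\ge C(d+1)^{2T}$, Chebyshev's inequality in Frobenius norm gives $\frac1{m'}\sum_{\text{good}}H(X_i)H(X_i)^\top\preceq BI$, except with an arbitrarily small constant probability.

At the optimum, $f_i<1$ implies $2\lambda\ip v{H(X_i)}\ge1$. So at most $4\lambda^2B\|v\|^2m'\le\eta m'/2$ good samples have $f_i<1$.

Let $u=\mu/\|\mu\|$. We claim that its projection onto $U$ has norm more than $\omega$. If not, then $|\ip{A_t}{u^{\otimes t}}|\le\omega/\sqrt\lambda+\zeta=2\zeta$, so~\eqref{eq:moments} applies to $\pi=\frac1{m'}\sum_if_i\delta_{\ip u{X_i}}$. Choose $s$ with $\rho e^{as-a^2/2}=1$, so that $g(\rho)=\rho\Phi(s-a)+\bar\Phi(s)$. By Hoeffding's inequality, the fraction of samples that are good and have $\ip u{X_i}>s$ is within $\eta/2$ of its mean. Therefore
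\[
Q_0(\R^d)\le\rho P_\mu(\ip ux\le s)+Q_0(\ip ux>s)\le\rho\Phi(s-a)+\pi((s,\infty))+\eta\le g(\rho)+2\eta,
\]
which contradicts the lower bound on the mass of $Q_0$.

Hence some net point has $\ip eu\ge\omega/2$, and then $\|\mu-\frac{a\omega}2e\|^2\le\|\mu\|^2-a^2\omega^2/4$. After $\lceil4R^2/(a\omega)^2\rceil$ rounds the list has a point within distance $a$ of $\mu$. The number of rounds is constant, so we can make the total failure probability less than $0.05$. \qed

\subsection{Rates (Theorem~\ref{thm:rate})}

\textbf{Part 1.} Let $J=e^k$. If $K_Q$ had a $\sqrt2a$-separated subset of size $J+1$, Theorem~\ref{thm:ext} would give one distribution compatible with $ae_1,\dots,ae_{J+1}$. This contradicts the definition of $k$. Now apply Lemmas~\ref{lem:cover} and~\ref{lem:select} with $\gamma/3$.

\medskip\noindent\textbf{Part 2.} By Theorem~\ref{thm:ext}, every set of at most $J$ means with diameter at most $\sqrt2a$ has a common compatible $Q$. Fixing that $Q$, we get an algorithm that is accurate on the set using private data alone.

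Since $d\ge Ck/\gamma^2$, there are $J$ unit vectors $u_j$ with $|\ip{u_i}{u_j}|\le\gamma/4$ for $i\ne j$. Let $\mu_j=au_j/\sqrt{1+\gamma/4}$. Their squared distances lie in $[2a^2(1-\gamma/2),2a^2]$. If a ball of radius $(1-\gamma)a$ contains $s$ of them, computing their variance gives $(1-\gamma)^2\ge(1-1/s)(1-\gamma/2)$, so $s\le1/\gamma$. Thus each output lies in at most $1/\gamma$ of the balls $B_j=B(\mu_j,(1-\gamma)a)$.

Datasets from $P_{\mu_1}$ and $P_{\mu_j}$ can be coupled to differ in at most $10n\bar a$ positions with probability $0.9$. By group privacy, under $\mu_1$ the output lies in $B_j$ with probability at least $0.8e^{-10n\bar a\eps}$. Summing over $j$ gives $0.8Je^{-10n\bar a\eps}\le1/\gamma$, so $n=\Omega(k/(\bar a\eps))$. Fano's inequality for lists gives $0.9\log(\gamma J)-\log2\le na^2$, so $n=\Omega(k/a^2)$. Together these imply $n=\Omega(k\,\kappa(a))$.

\medskip\noindent\textbf{Part 3.} The bound $n=\Omega(k/a^2)$ did not use privacy. For the other term, let
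\[
r=\tfrac1{10}\min(a,n^{-1/2}),\qquad k'=\big\lfloor k/\log(16+15a\sqrt n)\big\rfloor.
\]
Suppose $k'\ge27$. The sphere of radius $a/\sqrt2$ in $\R^{k'}\subseteq\R^d$ has an $r$-net of size at most $J$ and diameter at most $\sqrt2a$. As above, we get an algorithm that is accurate on the net. Moving the mean by $r$ changes the law of the dataset by at most $0.05$ in total variation. So on the whole sphere, the algorithm has error at most $0.6a\le0.85\cdot a/\sqrt2$ with probability $0.85$. After padding the samples with independent Gaussians and projecting the output, Lemma~\ref{lem:fp} gives $n=\Omega(k'/(a\eps))$.

If $k'<27$, use two means at distance $\sqrt2a$. The coupling gives $0.8\le e^{t\eps}(0.1+t\delta)$ for $t=10na$, so $n=\Omega(1/(a\eps))$. In both cases $n=\Omega((k'+1)/(a\eps))$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $t=C_pa^{-p/(p-2)}$ and $s=at/2$, with $C_p$ large enough that $t\ge2$, $s\ge1$, and $s^p\ge2t^2$. Let $A=[a+t,\infty)$. Since $\bar\Phi(t)\ge e^{-t^2}$, every $Q$ compatible with $\cN(a,1)$ has $Q(A)\ge0.9e^{-s}\bar\Phi(t)$. Under $\cN(0,1)$, the set $A$ has probability at most $e^{-2s}\bar\Phi(t)$. So $\Delta(a)\ge\frac12e^{-s-t^2}$. Hence $\alpha^*=0$, and~\eqref{eq:k-delta} gives the upper bound on $k(a)$.

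For the lower bound, let $b=2a\le1/2$. Let $Q$ on $\R^D$ have density $e^{b\|x\|-b^2/2}/Z$ with respect to the law of $G\sim\cN(0,I_D)$. Gaussian concentration gives $\log Z\le b\,\E\|G\|$. For $\|\mu\|=b$, the function
\[
\log(p_\mu/q)=\ip\mu x-b\|x\|+\log Z
\]
is at most $b\sqrt D$, is $2b$-Lipschitz, and has mean at most $b^2$ under $P_\mu$. So it exceeds $s\ge1$ with probability at most $e^{-s^2/(32b^2)}$, and never when $s\ge b\sqrt D$. Thus $(P_\mu,Q)\in\cS$ provided $(b\sqrt D)^{p-2}\le1/(32b^2)$, which allows $D=\Omega_p(a^{-2p/(p-2)})$. The sphere of radius $b$ has a $\sqrt2a$-separated subset of size $2^{\Omega(D)}$, so Theorem~\ref{thm:ext} gives $k(a)=\Omega(D)$. \qed

\section{Proofs for Linear Regression}\label{app:reg}

For $b>0$ and $t\in[0,1]$, consider the randomized map
\begin{equation}\label{eq:garble}
(x,y)\mapsto\Big(tx+\sqrt{1-t^2}\,g,\ \ y/\sqrt{1+b^2(1-t^2)}\Big),\qquad g\sim\cN(0,I).
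\end{equation}
For every $\beta$ of norm $b$, it sends $P_\beta$ to $P_{\beta'}$ with $\beta'=t\beta/\sqrt{1+b^2(1-t^2)}$. Varying $t$ gives every norm in $[0,b]$. The map also preserves the form $\cN(0,I)\otimes R$, so $\Delta_\reg$ is nondecreasing.

\subsection{Lower bound (Theorem~\ref{thm:reg}, part 1)}

Choose $Q_1$ and $R$ with $(P_a^{(1)},Q_1)\in\cS$ and $m\,\TV(Q_1,\cN(0,1)\otimes R)<1/10$. Applying the map of Appendix~\ref{app:mean-lb} to the covariate gives $(P_{au},Q_u)\in\cS$ with $m\,\TV(Q_u,\cN(0,I_d)\otimes R)<1/10$, for every unit $u$. Generate the public samples from $\cN(0,I_d)\otimes R$ and apply Lemma~\ref{lem:fp}. \qed

\subsection{Upper bound (Theorem~\ref{thm:reg}, part 2)}

\textbf{Step 1: finitely many profiles.} Let $\eta=\Delta_\reg(a)/5$. Let $P_Y$ be the label distribution of $P_a^{(1)}$, and let $\ell>0$ be the density of $P_a^{(1)}$ with respect to $\cN(0,1)\otimes P_Y$. In this step, expectations are under that product measure, so $\E[\ell\mid y]=1$. Choose constants $\rho_0,B,\rho_1$, with $\rho_1$ a multiple of $\eta$, such that
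\[
\E(1-\eta\rho_0\ell)_+\le\eta,\qquad B=\rho_0/\eta,\qquad\E(B+1-\rho_1\ell)_+\le\eta.
\]
Let $\mathcal G=\{\eta,2\eta,\dots,\rho_1\}$. The \emph{profile} of $(P,Q)\in\cS$ is the vector $(c_\rho)_{\rho\in\mathcal G}$ obtained by rounding each $O_\rho(P,Q)$ down to a multiple of $\eta$. There are finitely many profiles. We claim that for each of them,
\begin{equation}\label{eq:noR}
\text{no distribution $R$ has }O_\rho(P_a^{(1)},\cN(0,1)\otimes R)\ge c_\rho\text{ for all }\rho\in\mathcal G.
\end{equation}

Suppose some $R$ does. Let $r$ be the density of its absolutely continuous part with respect to $P_Y$, and write $o_r(\rho)=\E\min(\rho\ell,r)$ for the overlap. By monotonicity and the Lipschitz property, $o_r(\rho)\ge O_\rho(P,Q)-2\eta$ for all $\rho\le\rho_1$. Let $r'=\min(r,B)+s$, where $s\in[0,1]$ is chosen so that $\E r'=1$.

For $\rho\le\rho_0$ we have $o_{r'}(\rho)\ge o_r(\rho)-\rho\Pr[r>B]\ge o_r(\rho)-\eta$. For $\rho>\rho_0$,
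\[
1-o_{r'}(\rho)=\E(r'-\rho\ell)_+\le\E(r-(1-\eta)\rho\ell)_++\E(1-\eta\rho\ell)_+\le1-(1-\eta)o_r(\rho)+\eta,
\]
so $o_{r'}(\rho)\ge o_r(\rho)-2\eta$. For $\rho\ge\rho_1$ we have $o_{r'}(\rho)\ge1-\eta$, since $r'\le B+1$. Hence $o_{r'}(\rho)\ge O_\rho(P,Q)-4\eta$ for all $\rho$. Lemma~\ref{lem:repair} then gives $\Delta_\reg(a)\le4\eta$, a contradiction.

\medskip\noindent\textbf{Step 2: the simplex.} Fix a profile. By~\eqref{eq:noR} we can apply Lemma~\ref{lem:dual} to the random functions $Y_\rho(y)=\rho\varphi(y-ax)$, where $x\sim\cN(0,1)$. We obtain $\brho$ supported on $\mathcal G$, together with $\theta$ and $\zeta\in(0,1)$, such that
\[
\theta+\int L_\theta(\brho\,\varphi(y-ax))\,dy\le c-3\zeta,\qquad\text{where }c=\E c_{\brho}.
\]
Form a template by adding an independent uniform $\bj\in[J]$. By homogeneity,
\[
V(\beta_1,\dots,\beta_J)=\theta+\E\,\Psi(\ip{\beta_1}x,\dots,\ip{\beta_J}x),\qquad\Psi(z)=\int F(\varphi(y-z_1),\dots,\varphi(y-z_J))\,dy,
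\]
where now $x\sim\cN(0,I)$.

Take $\beta_j=ae_j$ and fix $y$. The supremum defining $F$ is over $s\in[0,\rho_1]$, and involves an average of $J$ i.i.d.\ bounded Lipschitz functions of $s$. By the uniform law of large numbers, $\E F$ converges to $L_\theta(\brho\,\varphi(y-ax_1))$ as $J\to\infty$. It is dominated by the integrable function $\rho_1\E\varphi(y-ax_1)$. We can therefore fix $J\ge2$ with $V(ae_1,\dots,ae_J)\le c-2\zeta$.

\medskip\noindent\textbf{Step 3: other configurations.} The function $\Psi$ is bounded, continuous, and unchanged by adding a constant to every coordinate. So $V$ is a continuous function of the pairwise distances between the $\beta_j$, and this function does not depend on $d$. We show that $V\le c-\zeta$ for two kinds of tuples.

\emph{Distant tuples.} Concavity, homogeneity, and the Lipschitz property give
\[
0\le F(p)-\sum_jp_jF(e_j)\le C\sum_{i\ne j}\min(p_i,p_j).
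\]
Thus $\Psi\ge\sum_jF(e_j)$ everywhere, and $\Psi(z)$ tends to this value as $\min_{i\ne j}|z_i-z_j|\to\infty$. When all pairwise distances grow, the gaps $|\ip{\beta_i-\beta_j}x|$ tend to infinity in probability. So there is $D$ such that every $D$-separated tuple has $V\le V(ae_1,\dots,ae_J)+\zeta\le c-\zeta$.

\emph{Nearly regular tuples.} Since $F$ is concave and homogeneous, Jensen's inequality shows that applying one Markov kernel to all $J$ distributions cannot decrease $V$. By~\eqref{eq:garble}, $V(be_1,\dots,be_J)\le c-2\zeta$ for all $b\ge a$. By uniform continuity, there is $\omega>0$ such that $V\le c-\zeta$ whenever all pairwise distances lie in a subinterval of $[\sqrt2a,D]$ of length at most $\omega$.

Partition $[\sqrt2a,\infty)$ into finitely many such subintervals and the ray $[D,\infty)$. Color each pair of points in a $\sqrt2a$-separated set by the part containing their distance. By Ramsey's theorem there is $J'$, independent of $d$, such that every such set of size $J'$ contains a monochromatic $J$-tuple. That tuple has $V\le c-\zeta$.

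\medskip\noindent\textbf{Step 4: the algorithm.} For each profile, apply Lemma~\ref{lem:elim} with its template, its value of $c$, and margin $\zeta$. This takes $O(d)$ public samples. By Step 3, the resulting set has no $\sqrt2a$-separated subset of size $J'$. For the profile of the true pair we have $\E\,O_{\brho}(P_\beta,Q)\ge c$, so the corresponding set contains $\beta$ with probability $0.99$. Lemma~\ref{lem:cover} with $\gamma/3$ covers all of these sets by a number of balls independent of $d$. Lemma~\ref{lem:select} with $\gamma/3$ then finds a point within distance $(1+\gamma)a$ of $\beta$ using $O(1/\eps)$ private samples. \qed

\end{document}
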